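\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{times,cite,amsmath,amssymb,amsthm}

\newcommand{\A}{{\bf A}}
\newcommand{\D}{{\bf D}}
\newcommand{\Em}{{\bf E}}
\newcommand{\Gm}{{\bf G}}
\newcommand{\Hm}{{\bf H}}
\newcommand{\I}{{\bf I}}
\newcommand{\M}{{\bf M}}
\newcommand{\Pm}{{\bf P}}
\newcommand{\Sm}{{\bf S}}
\newcommand{\T}{{\bf T}}
\newcommand{\Um}{{\bf U}}
\newcommand{\Z}{{\bf Z}}
\newcommand{\av}{{\bf a}}
\newcommand{\e}{{\bf e}}
\newcommand{\g}{{\bf g}}
\newcommand{\rv}{{\bf r}}
\newcommand{\s}{{\bf s}}
\newcommand{\uv}{{\bf u}}
\newcommand{\vv}{{\bf v}}
\newcommand{\w}{{\bf w}}
\newcommand{\x}{{\bf x}}
\newcommand{\y}{{\bf y}}
\newcommand{\z}{{\bf z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\smin}{\sigma_{\min}}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\dist}{dist}

\newtheorem{thm}{Theorem}
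\newtheorem{propos}{Proposition}

\begin{document}
\title{Spurious Local Minima Multiply with the Sample Size in Block--Sparse Blind Compressed Sensing from Few Gaussian Measurements per Signal}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In blind compressed sensing over a union of subspaces, each dictionary block is fitted by least squares to signals that are observed through different sensing matrices. The alternating algorithm proposed for this task has only a local guarantee. We show that collecting more signals need not make the guarantee global. Consider noiseless and correctly clustered data: $N$ signals with standard Gaussian coefficients in one block of $k\ge2$ atoms in $\R^n$, each measured by its own $m\times n$ Gaussian matrix, where $k<m\le\sqrt n$. As a function of the fitted subspace, the expected objective has no spurious local minimum. Nevertheless, once $N$ exceeds a power of $n$ that depends on $m$, the actual objective has, with high probability, at least $(N/(n\log N)^C)^{\alpha}$ spurious local minima in separate basins. Here $C$ depends only on $m$, and $\alpha\sim kn/(2(m-k))$ as $n$ grows. These minima are almost orthogonal to the true block, and each basin traps alternating least squares from an open set of starting points. For $m\ge k+2$ we also determine the coefficient size at which spurious minima appear. Up to powers of $n\log N$ it is $\sqrt N$: with high probability, every local minimizer with smaller coefficients recovers the block exactly.
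\end{abstract}

\section{Introduction}
Blind compressed sensing (blind CS) asks for a dictionary, and for signals that are sparse in it, when only compressive measurements of the signals are available. With one sensing matrix this is impossible unless the dictionary is restricted \cite{gleichman}. Silva, Chen, Eldar, Sapiro and Carin \cite{silva} give each signal its own matrix,
\begin{align}
\y_i=\A_i\x_i,\qquad \A_i\in\R^{m\times n},
\end{align}
and assume that each $\x_i$ lies in the span of one dictionary block. Once $N$ signals have been assigned to a block of $k$ atoms, their Algorithm 1 applies alternating least squares to
\begin{align}
f(\D,\Sm)=\sum_{i=1}^N\|\y_i-\A_i\D\s_i\|^2,\qquad \D\in\R^{n\times k},\quad \Sm=[\s_1\cdots\s_N].\label{eq:f}
\end{align}
Their Proposition 1 asserts convergence to a local minimum, in the sense of objective values, from order $kn$ Gaussian measurements. It is natural to hope that a larger number of signals would make every local minimum global. This paper shows that, when each signal has few measurements, the opposite happens.

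Much of the later literature supports that hope. Factorized low--rank matrix sensing has no spurious local minima under a restricted isometry condition \cite{bhojanapalli,gejin}, and there are landscape guarantees beyond that condition \cite{mcrae}. Spurious minima are also absent, given enough random samples, in phase retrieval \cite{sun} and in matrix completion with a penalty on large rows \cite{gelee}. More generally, an empirical risk inherits the nondegenerate critical points of its expectation, and acquires no others, if its derivatives have light tails and the sample is large \cite{mei}.

The problem (\ref{eq:f}) itself is now studied as low--rank column--wise sensing. It has been treated by convex programming \cite{srinivasa}, and by alternating methods with a spectral initialization and sample splitting \cite{nayer}. For a streaming method on the Grassmannian, each step is known to make progress in expectation \cite{zhangbalzano}. These results do not describe the local minima of (\ref{eq:f}).

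Examples with many spurious minima are known for designed data. Auer, Herbster and Warmuth \cite{auer} construct training sets on which a single neuron has polynomially many local minima in the sample size. Closest to our setting, Yalcin, Zhang, Lavaei and Sojoudi \cite{yalcin} construct matrix completion patterns with exponentially many spurious minima, including an instance where additional observations create them. For random data, a classical example is the Cauchy location likelihood, whose number of false maxima converges to a Poisson law \cite{reeds}. We know of no earlier low--rank recovery model with noiseless Gaussian measurements in which the number of spurious least--squares minima tends to infinity with the sample size.

We prove that (\ref{eq:f}) is such a model. Let the sensing matrices and coefficients be standard Gaussian, let $2\le k<m<n$, and suppose that
\begin{align}
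\alpha=\frac k2\left(n-2k-(m-k-1)\left\lceil\frac{n-k}{m-k}\right\rceil\right)\label{eq:alpha}
\end{align}
is positive, as it is whenever $n\ge m^2$. In fixed dimensions there are then at least $N^{\alpha-o(1)}$ spurious local minima, with probability tending to one. The bound is nonasymptotic, and for fixed $m$ it applies as soon as $N$ is polynomially large in $n$. Each minimum lies in its own basin, from which the algorithm of \cite{silva} cannot escape. Thus the local guarantee cannot be extended to recovery from every starting point, even with correct clustering, no noise and arbitrarily many signals.

The cause is a small set of signals that are fitted with very large coefficients. If $\A_i$ shrinks some direction of the candidate subspace by a factor $\rho$, then the $i$th residual can change by order one when the subspace moves by $\rho$. Such singularities were identified as obstacles to descent in matrix completion by Dai, Milenkovic and Kerman \cite{dai}. We show that about $k(n-k)/(m-k)$ of them can enclose a subspace on all sides. If that subspace is orthogonal to the true one, all the other terms together change by only about $\rho\sqrt N$, so the enclosure survives when $\rho$ is somewhat below $N^{-1/2}$.

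We also prove that this scale is the right one. For $m\ge k+2$ and $N$ polynomially large in $n$, with high probability, every local minimizer whose coefficients are below $\sqrt N/(n\log N)^2$ is global. This identifies the additional hypothesis under which local optimality does imply recovery.

Section \ref{sec:form} fixes the model. Section \ref{sec:mult} constructs the basins, and Section \ref{sec:alg} shows that they contain local minimizers and trap the algorithm. The converse is proved in Section \ref{sec:opt}, and Section \ref{sec:concl} lists what remains open.

\section{Problem formulation}\label{sec:form}

\subsection{Preliminaries}
Throughout, $1\le k<m<n$, $N\ge3$ and $d=m-k$. A \emph{frame} is an $n\times k$ matrix with orthonormal columns. We write $\col$ for column space, $\smin$ for the smallest singular value, and $\Pm_{\Hm}^\perp$ for the orthogonal projector onto $(\col\Hm)^\perp$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. Positive constants $c,C$ depend only on $m$ and may change from line to line.

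\noindent{\bf Definition 1 (Gaussian block model).} The true block is an arbitrary fixed frame $\D_*$. For $i=1,\dots,N$ we have $\x_i=\D_*\s_i^*$ and $\y_i=\A_i\x_i$. All entries of the $\s_i^*\in\R^k$ and the $\A_i\in\R^{m\times n}$ are independent standard Gaussians.

With correct assignments the objective of \cite{silva} separates into one problem (\ref{eq:f}) per block, so we study one block. The minimum of $f$ is zero, and a local minimizer with $f>0$ is called \emph{spurious}. The constraint $\D^T\D=\I$ used in \cite{silva} does not affect local minimality, since a matrix of rank $k$ can be orthonormalized continuously while $\D\Sm$ is kept fixed.

\subsection{Formulation as a problem on the Grassmannian}
Eliminating the coefficients \cite{golub} gives a function of a $k$--dimensional subspace $\V$,
\begin{align}
F(\V)=\sum_{i=1}^N\dist^2(\y_i,\A_i\V).
\end{align}
For a fixed $\V$ with principal angles $\theta_1,\dots,\theta_k$ to $\col\D_*$, we have $\E F(\V)=Nd\sum_j\sin^2\theta_j$. The only local minimizer of this expectation is $\col\D_*$.

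\noindent{\bf Definition 2 (Trap).} For a frame $\Um$ and $r>0$, consider the ball
\begin{align}
\B(\Um,r)=\{\col(\Um+\Z):\ \Um^T\Z={\bf 0},\ \|\Z\|_F\le r\}.
\end{align}
Its boundary in the Grassmannian corresponds to $\|\Z\|_F=r$. The ball is a \emph{trap} if every $\A_i$ is injective on every subspace in it, and the minimum of $F$ on its boundary exceeds $F(\col\Um)$.

We use three elementary facts.
\begin{itemize}
\item[(F1)] If each of the $\ell$ columns of a matrix is at distance at least $t$ from the span of the others, then $\smin\ge t/\sqrt\ell$.
\item[(F2)] Let $\Hm\in\R^{m\times k}$ have independent Gaussian columns, with arbitrary means and covariances $\tau_j^2\I$, where $\tau_j\ge\tau$. Then $P[\smin(\Hm)\le t]\le C(t/\tau)^{d+1}$. This follows from (F1), since the span of $k-1$ columns has codimension at least $d+1$.
\item[(F3)] At a matrix $\Hm$ of full column rank, the derivative of order $j\in\{1,2\}$ of $\Pm_\Hm^\perp$ in the direction $\Em$ has norm at most $C(\|\Em\|/\smin(\Hm))^j$. Indeed, the first derivative is $-\Pm_\Hm^\perp\Em\Hm^+-(\Pm_\Hm^\perp\Em\Hm^+)^T$, and that of $\Hm^+$ is $-\Hm^+\Em\Hm^++\Hm^+(\Hm^+)^T\Em^T\Pm_\Hm^\perp$ \cite{golub}.
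\end{itemize}

\begin{table}[htb]\caption{Main symbols}\centering
\begin{tabular}{rl}\hline
$n,\ k,\ m,\ N$ & Signal dimension, block size, measurements per signal, number of signals\\
$d=m-k$ & Number of constraints that one signal places on the subspace\\
$J=\lceil (n-k)/d\rceil$ & Number of signals used to hold one atom in place\\
$\nu=n-2k$ & The subspaces orthogonal to $\col\D_*$ form a manifold of dimension $k\nu$\\
$K$ & Confidence parameter, at least $n\log N$\\
$\rho,\ \kappa$ & Scale and tolerance of the construction\\ \hline
\end{tabular}
\end{table}

\section{Multiplicity result}\label{sec:mult}

\begin{thm}[{\bf Many traps}]\label{thm:many}
For every $m$ there is a constant $C_0$ with the following property. In the Gaussian block model, let $k\ge2$ and let $\alpha$ in (\ref{eq:alpha}) be positive. If $K\ge n\log N$ and $N\ge K^{C_0}$, then with probability at least $1-1/K$ there are at least
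\begin{align}
\left(N/K^{C_0}\right)^{\alpha}
\end{align}
pairwise disjoint traps, in which every subspace $\V$ satisfies the following.
\begin{itemize}
\item[(i)] $\|\D_*^T\vv\|\le N^{-1/2}\|\vv\|$ for all $\vv\in\V$.
\item[(ii)] $F(\V)\ge N/2$.
\item[(iii)] In an orthonormal basis of $\V$, all least--squares coefficient vectors have norm at most $K^{44}\sqrt N$.
\end{itemize}
\end{thm}

\begin{proof}[Proof of Theorem \ref{thm:many}]
Since $K\ge\log N\ge C_0\log K$, we may assume that $K$ exceeds any given constant. The integer $2\alpha/k=\nu-(d-1)J$ is positive. It lies between $J-m+1$ and $J-k$, because $n-k\le dJ\le n-k+d-1$. In particular $J\le 2m\alpha/k$. With $\lambda=\nu/J$, it follows that
\begin{align}
2\le J\le K,\qquad \nu\ge1,\qquad \lambda<d,\qquad \gamma:=\frac{\alpha}{kJ}=\frac{\lambda-d+1}{2}\ge\frac1{2m}.\label{eq:par}
\end{align}
We make no attempt to optimize the powers of $K$, and set
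\begin{align}
\rho=K^{-43}N^{-1/2},\qquad \kappa=K^{-20},\qquad r=K^{-11}\rho .
\end{align}
Call a frame $\Um$ \emph{transverse} if $\D_*^T\Um={\bf 0}$. Integrals over $\Um$ refer to the rotation--invariant probability measure on transverse frames. For such a frame, $\y=\A\D_*\s^*$ and $\A\Um$ are independent. We write $\Gm=\A(\I-\Um\Um^T)$.

\smallskip
\noindent{\bf Slots:}
A \emph{slot} is a pair $(b,j)$ with $1\le b\le k$ and $1\le j\le J$. Reserve disjoint groups of $N'=\lfloor N/(kJ)\rfloor$ signals for the $kJ$ slots. A signal \emph{fills} the slot $(b,j)$ at a transverse frame $\Um$ if:
\begin{itemize}
\item[(S1)] $\|\s^*-\e_{\min(j,2)}\|\le1/4$;
\item[(S2)] the matrix $\M$, obtained from $\A\Um$ by replacing column $b$ with $\y$, has all singular values in $[1,2]$;
\item[(S3)] $\|\A\Um(\e_b+\w)-\rho\y\|\le\kappa\rho$ for some $\w\in\R^k$ with $w_b=0$ and $\|\w\|\le\kappa$.
\end{itemize}
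By symmetry, the probability $\pi$ of this event does not depend on $\Um$, $b$ or $j$. Conditions (S1) and (S2) hold with probability at least $c$. Given $\s^*$ and $\M$, the column $\A\Um\e_b$ is standard Gaussian. Condition (S3) places it in a subset of the unit ball that contains the product of a $(k-1)$--dimensional ball of radius $\kappa$ and a $(d+1)$--dimensional ball of radius $\kappa\rho$. Hence
\begin{align}
\pi\ge c\,\kappa^m\rho^{d+1}.\label{eq:pi}
\end{align}
A signal that fills a slot has $\smin(\A\Um)\le\|\A\Um(\e_b+\w)\|\le3\rho$.

A \emph{selection} consists of one signal from each group. It is \emph{full at $\Um$} if each selected signal fills the slot of its group. In the next two steps we fix $\Um$ and a selection, and condition on the selection being full at $\Um$.

\smallskip
\noindent{\bf The selected signals form a barrier:}
Condition further on $(\s^*,\y,\A\Um)$ for each selected signal. Let ${\bf\Pi}$ project onto the orthogonal complement of $\col\Um+\R\x$. Then $\Gm=\y\x^T/\|\x\|^2+\A{\bf\Pi}$, and the law of $\A{\bf\Pi}$ given $\s^*$ is unaffected by the conditioning. Since $\E\|\A{\bf\Pi}\|_F^6\le Cn^3$, all selected signals satisfy $\|\Gm\|\le K$ except with probability $CK^{-2}$.

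We claim that, except with probability $CK^{-2}$,
\begin{align}
\sum_{j=1}^J\|\Pm_{\M_{bj}}^\perp\Gm_{bj}\z\|^2\ge K^{-16}\|\z\|^2\qquad\text{for all $b$ and all $\z\perp\col\Um$},\label{eq:inj}
\end{align}
where the subscripts name the slot. Fix $b$ and express each projector in an orthonormal basis of its range. Since $\y\in\col\M$, each signal contributes $d$ independent Gaussian rows whose covariance is its own ${\bf\Pi}$. Retain $n-k$ of these $dJ$ rows, including one with $j=1$ and one with $j=2$. They form a square matrix on $(\col\Um)^\perp$.

Let $\g$ be a retained row, with signal direction $\hat\x=\x/\|\x\|$ and covariance ${\bf\Pi}$. Choose a unit vector $\uv\in(\col\Um)^\perp$ orthogonal to the other retained rows and depending only on them. By (S1), one of those rows, say $\g'$, comes from a signal whose angle with $\x$ has sine at least $1/2$. Thus $\hat\x^T\g'$ has variance at least $1/4$. We have
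\begin{align*}
0=\uv^T\g'=(\uv^T\hat\x)(\hat\x^T\g')+({\bf\Pi}\uv)^T\g',\qquad (\uv^T\hat\x)^2+\|{\bf\Pi}\uv\|^2=1,
\end{align*}
and so $\|{\bf\Pi}\uv\|\ge|\hat\x^T\g'|/(2\|\g'\|)$. Except with probability $CK^{-3}$, we have $|\hat\x^T\g'|\ge K^{-3}$ and $\|\g'\|\le K$. In that case $\uv^T\g$ is conditionally Gaussian with standard deviation at least $K^{-4}/2$. Therefore $\g$ is within $K^{-7}$ of the span of the other rows with probability at most $CK^{-3}$. A union bound and (F1) give (\ref{eq:inj}).

Now write the members of $\B(\Um,r)$ as $\V=\col(\Um+\rho\Z)$, with $\Um^T\Z={\bf0}$ and $\|\Z\|_F\le K^{-11}$. For the signal in slot $(b,j)$, let $\T$ be the identity with column $b$ replaced by $(\e_b+\w)/\rho$, where $\w$ is as in (S3). This matrix is invertible, and
\begin{align}
\A(\Um+\rho\Z)\T=\M+\Em,\qquad \|\Em\e_b-\Gm\Z\e_b\|\le2\kappa,\qquad \|\Em\|\le3K^{-10},\label{eq:ME}
\end{align}
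because each other column $b'$ of $\Em$ equals $\rho\Gm\Z\e_{b'}$. In particular $\A$ is injective on $\V$. Since $\y=(\M+\Em)\e_b-\Em\e_b$, we have $\dist(\y,\A\V)=\|\Pm^\perp_{\M+\Em}\Em\e_b\|$. By (F3),
\begin{align*}
\left|\dist(\y,\A\V)-\|\Pm_\M^\perp\Gm\Z\e_b\|\right|\le CK^{-20}.
\end{align*}
The vector of these $kJ$ errors has norm at most $CK^{-39/2}\le K^{-19}/4$. Let $F_{\rm sel}$ be the part of $F$ due to the selected signals. At the center $\sqrt{F_{\rm sel}}\le K^{-19}/4$, while (\ref{eq:inj}) gives $\sqrt{F_{\rm sel}}\ge3K^{-19}/4$ on the boundary. Hence
\begin{align}
F_{\rm sel}(\V)-F_{\rm sel}(\col\Um)\ge K^{-38}/2\qquad\text{on the boundary of }\B(\Um,r).\label{eq:gap}
\end{align}

\smallskip
\noindent{\bf The remaining signals preserve the barrier:}
These signals are unaffected by the conditioning. For one of them put $\Hm=\A\Um$, $\sigma=\smin(\Hm)$ and $\Lambda=1+\|\Gm\|_F+\|\y\|$, so that $\sigma$ and $\Lambda$ are independent. Call the signal \emph{regular} if $\sigma\ge10\rho\Lambda$. By (F2), $P[\sigma\le t]\le Ct^2$ for all $t$. Thus all the remaining signals are regular except with probability $CNn\rho^2\le K^{-2}$. Moreover,
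\begin{align}
\E\left[\Lambda^6\sigma^{-2}1_{\rm regular}\right]\le Cn^3\log(1/\rho)\le CK^4.\label{eq:mom}
\end{align}

Let $\phi(\Z)=\|\Pm^\perp_{\Hm+\Gm\Z}\y\|^2$, where now $\Um^T\Z={\bf0}$ and $\|\Z\|_F\le\rho$. For a regular signal $\smin(\Hm+\Gm\Z)\ge0.9\sigma$, so (F3) gives
\begin{align*}
|\phi(\Z)-\phi({\bf0})-\langle\nabla,\Z\rangle|\le C\rho^2\Lambda^4\sigma^{-2},\qquad \nabla=-2\Gm^T\Pm^\perp_\Hm\y\,(\Hm^+\y)^T,\qquad\|\nabla\|_F\le2\Lambda^3/\sigma .
\end{align*}
Replacing $\Hm$ by $-\Hm$ while keeping $(\Gm,\y)$ preserves both the law and regularity, and changes the sign of $\nabla$. The matrices $\nabla_i1_{i\text{ regular}}$ are therefore independent with mean zero. By (\ref{eq:mom}),
\begin{align*}
\E\sup_{\Z}\Big|\sum_{i\text{ regular}}\big(\phi_i(\Z)-\phi_i({\bf0})\big)\Big|\le C\rho\sqrt{NK^4}+CN\rho^2K^4\le CK^{-41}.
\end{align*}
Except with probability $CK^{-2}$, the supremum is at most $K^{-39}$. Finally, $\phi_i({\bf0})$ is a product of independent $\chi^2_k$ and $\chi^2_d$ variables, with mean $kd\ge2$. By Chebyshev's inequality, $\sum_i\phi_i({\bf0})\ge N$ except with probability $C/N$.

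Call a full selection \emph{good at $\Um$} if none of the exceptional events in these two steps occurs. We have shown that
\begin{align}
P[\text{not good at }\Um\mid\text{full at }\Um]\le CK^{-2}.\label{eq:good}
\end{align}
If a selection is good, then $\B(\Um,r)$ is a trap by (\ref{eq:gap}), and (i) and (ii) hold in it. For (iii), a regular signal has $\smin(\A(\Um+\Z))\ge9\rho\|\y\|$ on the ball. A selected signal has $\|\y\|\le2$ and $\smin(\A(\Um+\Z))\ge\rho/4$, by (\ref{eq:ME}) and $\|\T\|\le2/\rho$. Since $\|\Um+\Z\|\le2$, all coefficient vectors have norm at most $16/\rho\le K^{44}\sqrt N$.

\smallskip
\noindent{\bf Two random frames are rarely close:}
Fix a transverse frame $\Um$, let $\Um'$ be a uniformly random one, and put $\delta(\vv)=\dist(\Um'\vv,\col\Um)$. Let
\begin{align*}
\mathcal W_b=\{\e_b+\w:\ w_b=0,\ \|\w\|\le1/(2k)\}.
\end{align*}
We claim that for any $I\subseteq\{1,\dots,k\}$, any $\vv_b\in\mathcal W_b$ and any $\epsilon_b>0$,
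\begin{align}
P[\delta(\vv_b)\le\epsilon_b\text{ for all }b\in I]\le\prod_{b\in I}\min(1,C\epsilon_b)^\nu.\label{eq:small}
\end{align}
It suffices to prove this without the minima and for nonempty $I$, since indices can be dropped. Order $I$ so that the $\epsilon_b$ are nondecreasing, and take a QR factorization $[\vv_b]_{b\in I}={\bf Q}{\bf R}_0$. Then $\|{\bf R}_0^{-1}\|\le2$. Let ${\bf R}$ be the triangular factor of an independent $(n-k)\times|I|$ Gaussian matrix. The columns of
\begin{align*}
\Um'{\bf Q}{\bf R}=[\Um'\vv_b]_{b\in I}\,{\bf R}_0^{-1}{\bf R}
\end{align*}
are independent standard Gaussian vectors in $(\col\D_*)^\perp$. Their distances to $\col\Um$ are independent $\chi_\nu$ variables.

With probability at least $1/2$, independently of $\Um'$, we have $\|{\bf R}\|_F^2\le2kn$. If the event in (\ref{eq:small}) also occurs, then the distance of column $b$ is at most $3k\sqrt n\,\epsilon_b$, because ${\bf R}_0^{-1}{\bf R}$ is upper triangular. The bounds $P[\chi_\nu\le t]\le(t\sqrt{e/\nu})^\nu$ and $n\le(2k+1)\nu$ now give (\ref{eq:small}).

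\smallskip
\noindent{\bf Second moment:}
Let $\Theta$ be the integral over $\Um$ of the number of selections that are full at $\Um$. Then $\E\Theta=(N'\pi)^{kJ}$. Let $\pi_{bj}(\Um,\Um')$ be the probability that one signal fills $(b,j)$ at both frames. The groups are independent, so
\begin{align}
\frac{\E\Theta^2}{(\E\Theta)^2}\le\iint\prod_{b,j}\left(1+\frac{\pi_{bj}(\Um,\Um')}{N'\pi^2}\right)d\Um\,d\Um'.\label{eq:second}
\end{align}

Suppose a signal fills $(b,j)$ at $\Um'$. By (S2) and (S3), the inequality $\|\A\Um'\vv\|\le5\rho$ then holds on a $(k-1)$--dimensional ball of radius $\rho$ inside $\mathcal W_b$. With $\vv$ uniform on $\mathcal W_b$, it follows that
\begin{align*}
\pi_{bj}(\Um,\Um')\le C\rho^{1-k}\,\E_\vv P\big[\|\A\Um'\vv\|\le5\rho,\ \smin(\A\Um)\le3\rho\big].
\end{align*}
Fix $\uv=\Um'\vv$, so that $1\le\|\uv\|\le2$. The first event has probability at most $C\rho^m$. Choose an orthonormal basis $\uv_1,\dots,\uv_k$ of $\col\Um$ whose last $k-1$ members are orthogonal to $\uv$. Given $\A\uv$, the vectors $\A\uv_1,\dots,\A\uv_k$ are independent Gaussians. The first has covariance $(\delta(\vv)/\|\uv\|)^2\I$, and the others have covariance $\I$. By (F2),
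\begin{align}
\pi_{bj}(\Um,\Um')\le C\rho^{d+1}\,\E_\vv\,\omega(\vv),\qquad \omega(\vv)=\min\big(1,\rho/\delta(\vv)\big)^{d+1}.\label{eq:pair}
\end{align}

Insert (\ref{eq:pair}) in (\ref{eq:second}) and expand the product. Each term is indexed by a set $\mathcal T$ of slots, with one vector $\vv_{bj}\in\mathcal W_b$ per slot. Fix $\Um$ and these vectors. Let $t_b\le J$ count the slots of $\mathcal T$ with first index $b$, and let $I=\{b:t_b>0\}$. The arithmetic--geometric mean inequality gives $\prod_j\omega(\vv_{bj})\le t_b^{-1}\sum_j\omega(\vv_{bj})^{t_b}$, with $j$ ranging over those slots. We may therefore keep one vector $\vv_b$ for each $b\in I$. Now
\begin{align*}
\omega(\vv_b)^{t_b}=\int_0^1 1\big\{\delta(\vv_b)\le\rho\,u^{-1/((d+1)t_b)}\big\}\,du.
\end{align*}
Apply (\ref{eq:small}), and use $\min(1,x)^\nu\le x^{\lambda t_b}$, which holds because $\lambda t_b\le\nu$. Since $\lambda<d$, we obtain
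\begin{align*}
\int\prod_{b\in I}\omega(\vv_b)^{t_b}\,d\Um'\le\prod_{b\in I}\left((C\rho)^{\lambda t_b}\int_0^1u^{-\lambda/(d+1)}du\right)\le(C\rho^\lambda)^{|\mathcal T|}.
\end{align*}
Summing over $\mathcal T$, and using (\ref{eq:par}) and (\ref{eq:pi}), gives
\begin{align}
\frac{\E\Theta^2}{(\E\Theta)^2}\le\left(1+\frac{C\rho^{d+1+\lambda}}{N'\pi^2}\right)^{kJ}\le\left(1+K^CN^{-\gamma}\right)^{kJ}\le1+K^{-2}
\end{align}
for large $C_0$. Hence $\Theta\ge\E\Theta/2$ except with probability $4K^{-2}$.

\smallskip
\noindent{\bf Counting the traps:}
By (\ref{eq:good}) and Markov's inequality, full selections that are not good contribute at most $\E\Theta/4$ to $\Theta$, except with probability $CK^{-2}$. A regular signal fills no slot, so a frame with a good selection has no other full selection. Thus, with probability at least $1-1/K$, the frames with a good selection have measure at least $\E\Theta/4$.

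Choose a maximal disjoint family among their balls $\B(\Um,r)$. If $\B(\Um',r)$ meets $\B(\Um,r)$, every column of $\Um'$ is within $2r\le\rho$ of $\col\Um$. By (\ref{eq:small}), such $\Um'$ have measure at most $(C\rho)^{k\nu}$. The size of the family is therefore at least
\begin{align*}
\frac{(N'\pi)^{kJ}}{4(C\rho)^{k\nu}}=\frac14\left(\frac{N'\pi}{(C\rho)^\lambda}\right)^{kJ}\ge\left(K^{-C}N^\gamma\right)^{kJ}=\left(N/K^{C/\gamma}\right)^\alpha .
\end{align*}
Since $\gamma\ge1/(2m)$, the theorem follows.
\end{proof}

Taking $K=n\log N$ gives $N^{\alpha-o(1)}$ traps in fixed dimensions. The first lines of the proof show that $k(J-m+1)/2\le\alpha\le k(J-k)/2$. Hence $\alpha>0$ whenever $n\ge m^2$, and $\alpha\sim kn/(2d)$ for fixed $m$ and large $n$. If $d$ divides $n-k$, then $\alpha=k(J-k)/2$, and $m$ can even be a constant fraction of $n$. For example, $k=2$ and $m=(n+4)/3$ give $\alpha=1$.

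For the dimensions $n=64$ and $k=4$ used in \cite{silva}, the values $m=5$, $8$ and $16$ give $\alpha=112$, $22$ and $2$. The theorem says nothing about the experiments of that paper, which sample pixels and use far fewer signals than our constants require.

\section{Consequences for the algorithm}\label{sec:alg}
With the assignments fixed, Algorithm 1 of \cite{silva} repeats three steps. It minimizes $f$ over $\D$, orthonormalizes $\D$ while preserving $\D\Sm$, and minimizes $f$ over $\Sm$. These steps are exact minimizations and can be long, so we must check that they cannot jump out of a trap.

\begin{propos}[{\bf Properties of traps}]\label{prop:trap}
Let $\B=\B(\Um,r)$ be a trap, and let $F_\partial$ be the minimum of $F$ on its boundary.
\begin{itemize}
\item[(i)] There is a local minimizer $(\D,\Sm)$ of $f$ with $\D^T\D=\I$ and $\col\D\in\B$.
\item[(ii)] The set $\mathcal O=\{(\D,\Sm):\col\D\in\B,\ f(\D,\Sm)<F_\partial\}$ is open and nonempty. If the algorithm starts in $\mathcal O$, it stays in $\mathcal O$. So does every continuous path along which $f$ does not increase.
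\item[(iii)] For any data, there are at most $(8kN)^{k(n-k)+1}$ pairwise disjoint traps.
\end{itemize}
\end{propos}

\begin{proof}[Proof of Proposition \ref{prop:trap}]
The function $F$ is continuous on the compact set $\B$, so it attains its minimum there at an interior point $\V$. We have $f(\D,\Sm)\ge F(\col\D)$ whenever $\D$ has rank $k$. An orthonormal basis of $\V$ and its least--squares coefficients therefore give (i).

For (ii), $\mathcal O$ contains $\Um$ with its least--squares coefficients. At each point of $\mathcal O$ the subspace $\col\D$ is interior to $\B$, so $\mathcal O$ is open. We show that it is also closed in $\{f<F_\partial\}$. Let $(\D,\Sm)$ be a limit of points of $\mathcal O$ with $f(\D,\Sm)<F_\partial$. By compactness, $\col\D$ is contained in some $\V\in\B$. The $k$--dimensional subspaces containing $\col\D$ form a connected set on which $F\le f(\D,\Sm)<F_\partial$. This set contains $\V$ and avoids the boundary, so it lies in $\B$. If $\D$ had rank less than $k$, one of these subspaces would contain a nonzero vector orthogonal to $\col\Um$. No member of $\B$ does. Thus $\col\D=\V$, as required.

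It follows that no path in $\{f<F_\partial\}$ leaves $\mathcal O$. Since $f$ is convex in $\D$ and in $\Sm$ separately, the segment traversed by either minimization step is such a path. Orthonormalization changes neither $f$ nor $\col\D$. This proves (ii).

For (iii), take finitely many disjoint traps, and choose an affine chart $\R^{k(n-k)}$ of the Grassmannian that contains a minimizer from each. Each term of $F$ is a ratio of Gram determinants of degree at most $2k$ in the chart. Hence $F=p/q$ where $q\ne0$, with $p$ and $q$ of degree at most $2kN$, and $q$ is nonzero at the chosen minimizers. The critical points with $q\neq0$ correspond to the real variety
\begin{align*}
\{q\nabla p-p\nabla q={\bf0},\ tq=1\}\subset\R^{k(n-k)+1}.
\end{align*}
Each connected component is connected by piecewise smooth arcs, so $F$ is constant on it. The component through the minimizer of a trap thus cannot reach the boundary of that trap, and different traps give different components. By Milnor's theorem \cite{milnor}, a real variety in $\R^\ell$ defined by polynomials of degree at most $\Delta$ has at most $\Delta(2\Delta-1)^{\ell-1}$ components. Taking $\Delta=4kN$ gives (iii).
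\end{proof}

Each trap of Theorem \ref{thm:many} therefore contains a spurious local minimizer. From an open set of starting points, the algorithm keeps its dictionary block almost orthogonal to the true one forever. For fixed $m>k\ge2$, $n\ge m^2$ and $N\ge(n\log N)^{2C_0}$, the largest number of disjoint traps lies between $N^{cn}$ and $N^{Cn}$ with high probability.

\section{Optimality result}\label{sec:opt}
The minimizers just constructed have coefficients of size at most $K^{44}\sqrt N$. We now show that the exponent of $N$ cannot be lowered. This result needs neither $k\ge2$ nor $\alpha>0$.

We use two standard tools. First, a family of sets defined by a bounded number of polynomial conditions of bounded degree in $\ell$ real parameters has VC dimension $O(\ell)$ \cite{goldberg}. Second, consider a family of VC dimension $V$ and an i.i.d. sample with empirical measure $P_N$. The relative deviation inequalities of Vapnik and Chervonenkis \cite[Theorem 5.1]{bbl} give, with probability at least $1-1/N$,
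\begin{align}
|P_N(\mathcal S)-P(\mathcal S)|\le\sqrt{\epsilon P(\mathcal S)}+\epsilon\quad\text{for all $\mathcal S$ in the family},\qquad \epsilon=\frac{C(V+1)\log N}{N}.\label{eq:vc}
\end{align}

\begin{thm}[{\bf Local minimizers with small coefficients are global}]\label{thm:conv}
For every $m$ there is a constant $C_1$ with the following property. In the Gaussian block model, let $m\ge k+2$, $K\ge n\log N$ and $N\ge K^{C_1}$. With probability at least $1-1/K$, every local minimizer of $f$ that satisfies
\begin{align}
\D^T\D=\I,\qquad \max_i\|\s_i\|\le K^{-2}\sqrt N
\end{align}
has $\col\D=\col\D_*$ and $\D\s_i=\x_i$ for all $i$.
\end{thm}

\begin{proof}[Proof of Theorem \ref{thm:conv}]
As before, $K$ may be assumed large. Let $\D$ be a frame whose largest principal angle to $\D_*$ is $\theta>0$. The singular value decomposition of $\D^T\D_*$ gives unit vectors $\av,\av_*\in\R^k$ and $\z\perp\col\D$ with
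\begin{align}
\D_*^T\D\av=\cos\theta\,\av_*,\qquad \D_*^T\z=\sin\theta\,\av_*,\qquad \|(\I-\D\D^T)\D_*\|=\sin\theta.\label{eq:angles}
\end{align}
For one signal put $\Hm=\A\D$, $\g=\A\z$ and $\rv=\Pm^\perp_\Hm\y$, and let $\s$ be a least--squares coefficient vector. Along the line $(\D+t\z\av^T,\s+t\w)$, the term of $f$ due to this signal equals $\|\rv\|^2-2tp+t^2q(\w)+O(t^3)$, where
\begin{align*}
p=(\rv^T\g)(\av^T\s),\qquad q(\w)=\|(\av^T\s)\g+\Hm\w\|^2-2(\rv^T\g)(\av^T\w).
\end{align*}
At a local minimizer every $\s_i$ is a least--squares solution, $\sum_ip_i=0$, and $\sum_iq_i(\w_i)\ge0$ for all choices of the $\w_i$. Hence
\begin{align}
\sum_{i=1}^N\left(q_i(\w_i)-\frac{2p_i}{\sin\theta}\right)\ge0.\label{eq:test}
\end{align}
Define $\psi=\min_\w q(\w)-2p/\sin\theta$ if $\Hm$ has rank $k$, and $\psi=0$ otherwise.

\smallskip
\noindent{\bf The mean of $\psi$ is negative:}
In this step $\D$ is fixed. Put $h=\av^T(\Hm^T\Hm)^{-1}\av$. Completing the square gives
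\begin{align}
\min_\w q(\w)=\|\Pm_\Hm^\perp\g\|^2(\av^T\s)^2+2(\rv^T\g)(\av^T\Hm^+\g)(\av^T\s)-h(\rv^T\g)^2.\label{eq:q}
\end{align}
Let $\xi=\av^T\D^T\x$ and $\beta=\z^T\x$, and let $\tau$ be the distance from $\x$ to $\col\D+\R\z$. Given $\s^*$, we can write $\y=\Hm\D^T\x+\beta\g+\tau\g'$ with $\Hm,\g,\g'$ independent and standard Gaussian. Then
\begin{align*}
\av^T\s=\xi+\av^T\Hm^+(\beta\g+\tau\g'),\qquad \rv=\Pm_\Hm^\perp(\beta\g+\tau\g').
\end{align*}
Given also $\Hm$, the components of $\g$ and $\g'$ in $\col\Hm$ are independent of their components orthogonal to it. The conditional mean of $p$ is thus $d\beta\xi$, and that of (\ref{eq:q}) is
\begin{align*}
d\big(\xi^2+h(\beta^2+\tau^2)\big)+2dh\beta^2-h\big(d(d+2)\beta^2+d\tau^2\big)=d\xi^2-d(d-1)h\beta^2 .
\end{align*}
The variable $1/h$ is $\chi^2_{d+1}$. Since $d\ge2$, we have $\E h=1/(d-1)$ and $\E h^{5/4}\le C$. By (\ref{eq:angles}), $(\xi,\beta)=(\cos\theta,\sin\theta)\,\av_*^T\s^*$. Therefore
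\begin{align}
\E\psi=d(2\cos^2\theta-1)-2d\cos\theta\le-d.\label{eq:mean}
\end{align}
Also $\beta^2+\tau^2\le\|\s^*\|^2\sin^2\theta$, so the same formulas give $\E[\psi^2\mid\Hm]\le C(1+h)^2$. Hence $\E|\psi|^{5/4}\le C$, uniformly in $\D$ and in $\theta>0$.

\smallskip
\noindent{\bf Uniform approximation:}
Let $B=N/K^2$, and let $\bar\psi$ be $\psi$ clipped to $[-B,B]$. Then $|\E\bar\psi-\E\psi|\le CB^{-1/4}$. Consider the sets of pairs $(\s^*,\A)$ of the forms $\{\psi>t\}$, $\{\psi<-t\}$ and $\{\det\Hm^T\Hm=0\}$. After powers of $\det\Hm^T\Hm$ are cleared, they are defined by a bounded number of polynomial conditions of bounded degree in $(\D,\z,\av,1/\sin\theta,t)$. Their VC dimension is at most $Cn$, so (\ref{eq:vc}) holds with $\epsilon=CK/N$.

Integrate (\ref{eq:vc}) over $0\le t\le B$ and apply the Cauchy--Schwarz inequality. Simultaneously for all $\D$ with $\theta>0$,
\begin{align}
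\frac1N\sum_i\bar\psi_i\le\E\psi+CB^{-1/4}+2\sqrt{\epsilon B\,\E|\psi|}+2\epsilon B\le-d+CK^{-1/2}.\label{eq:unif}
\end{align}
On the same event, for every frame $\D$, at most $\epsilon N$ of the matrices $\A_i\D$ are rank deficient.

\smallskip
\noindent{\bf Contradiction:}
Except with probability $C/N$, all signals satisfy $\|\A_i\|^2\le CK$ and $\|\s_i^*\|\le R$, where $R=K^{-2}\sqrt N$. Suppose that a local minimizer as in the statement has $\theta>0$. Since $\|\rv_i\|\le\|\A_i\|\|\s_i^*\|\sin\theta$, every signal satisfies
\begin{align*}
q_i({\bf0})-\frac{2p_i}{\sin\theta}\le3\|\A_i\|^2R^2\le B.
\end{align*}
In particular $\psi_i\le B$, and so $\psi_i\le\bar\psi_i$. In (\ref{eq:test}), take the minimizing $\w_i$ when $\A_i\D$ has rank $k$, and $\w_i={\bf0}$ otherwise. With (\ref{eq:unif}) this gives
\begin{align*}
0\le\frac1N\sum_i\bar\psi_i+\epsilon B\le-d+CK^{-1/2}<0.
\end{align*}
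Hence $\col\D=\col\D_*$. Almost surely every $\A_i$ is injective on this subspace, so $\D\s_i=\x_i$.
\end{proof}

For fixed dimensions with $k\ge2$, $m\ge k+2$ and $\alpha>0$, the results combine into a sharp statement. With probability tending to one, the infimum of $\max_i\|\s_i\|$ over the spurious local minimizers with $\D^T\D=\I$ is $N^{1/2+o(1)}$. This is the size at which one signal can contribute as much curvature as all the others together. It also explains why the light--tail theory of \cite{mei} does not apply to $F$.

\section{Conclusion}\label{sec:concl}
In the Gaussian block model with $k\ge2$ and $\alpha>0$, and in particular for $2\le k<m\le\sqrt n$, additional signals do not remove the spurious local minima of the blind CS objective. Their number grows as a power of $N$, and each of the basins that we construct traps alternating least squares. For $m\ge k+2$ and large $N$, local optimality does imply recovery when the fitted coefficients are below $N^{1/2-o(1)}$, and in the range above this exponent is the best possible.

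The traps are small, and we do not claim that a random or spectral initialization is likely to meet one. Our construction does not cover $k=1$, the dimensions with $\alpha\le0$, or the pixel sampling used in inpainting. The exact exponent in the number of traps, which lies between $\alpha$ and $k(n-k)+1$, also remains open.

\end{document}
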